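# Average Bayes accuracy beyond the classical bound: quantum responses and Holevo information

Claude

*Autonomous unpublished manuscript*

The optimal classical bound on average Bayes accuracy is strictly exceeded when the response is a finite-dimensional quantum state. We find the exact quantum bound for two classes and at most 0.469 nats. We also find the limiting saving in information for any number of classes, as the information tends to infinity with the accuracy bounded away from zero.

## 1 Introduction

Let $X$ be a random stimulus with finitely many values and law $p(x)$. Let the response to $x$ be a state $\rho_x$, that is, a positive semidefinite matrix of trace one. The *Holevo information* of this ensemble is

$$\chi[\rho]=\mathbf E\operatorname{tr}\rho_X(\log\rho_X-\log\sigma),\qquad \sigma=\mathbf E\rho_X .$$

Replacing $\sigma$ by another state can only increase the right-hand side.

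A classifier is told $k$ iid stimuli $X_1,\dots,X_k$, receives the response to a uniformly chosen one, and must say which it was. The *$k$-class average Bayes accuracy* is

$$\mathrm{ABA}_k[\rho]=\mathbf E\max_{M}\frac1k\sum_{i=1}^k\operatorname{tr}M_i\rho_{X_i},$$

where $M$ ranges over measurements: $M_i\ge0$ and $\sum_iM_i=I$. For two classes, the Holevo–Helstrom formula gives $\mathrm{ABA}_2=\frac12+\frac14\mathbf E\|\rho_{X_1}-\rho_{X_2}\|_1$.

Diagonal matrices describe a classical response, and $\chi$ is then the mutual information. By [Zheng and Benjamini 2016, Theorem 3.1], the supremum of classical accuracies at information $\iota$ is

$$C_k(\iota)=\int_0^1Q_c(t)t^{k-1}dt,\qquad Q_c(t)=\frac{e^{ct^{k-1}}}{Z_k(c)},\qquad Z_k(c)=\int_0^1e^{ct^{k-1}}dt,$$

where $c\ge0$ solves $\int Q_c\log Q_c=\iota$. We use $C_k$ only through this formula.

Since this bound is sharp, no classical example improves on it. Fano's inequality, which it refines, remains true for quantum responses with $\chi$ in place of mutual information. We show that the bound $C_k$ does not, for any $k\ge2$ and $\iota>0$. In the two ranges described above, we also prove lower bounds on $\chi$ which match our examples and hold in every dimension.

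The closest earlier work that we know is [Brunner, Navascués and Vértesi 2013], which separates quantum from classical systems of equal *dimension* by their average pairwise distinguishability. Separations in terms of message entropy, for other tasks, appear in [Chaves, Brask and Brunner 2015]. We use the classical measures attached to a pair of matrices by [Nussbaum and Szkoła 2009], and our two-class argument uses a variant of the harmonic-mean form of their bound; see [Cheng and Liu 2026]. The latter paper controls the Bayes error up to constant factors. Here we need the exact constant, uniformly in $k$, in terms of $\chi$ alone.

## 2 Problem formulation

Allowing ensembles of every finite dimension, define

$$C^q_k(\iota)=\sup_{\chi[\rho]\le\iota}\mathrm{ABA}_k[\rho],\qquad J^q_k(a)=\inf_{\mathrm{ABA}_k[\rho]\ge a}\chi[\rho],\qquad F_k(c)=\sup_\rho\big(c\,\mathrm{ABA}_k[\rho]-\chi[\rho]\big).$$

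Thus $J_k^q(a)$ is the information needed for accuracy $a\in[1/k,1)$. Its classical counterpart is

$$J_k(a)=C_k^{-1}(a)=\max_{c\ge0}\big(ca-\log Z_k(c)\big).\tag{1}$$

In a fixed dimension, $\chi$ and $\mathrm{ABA}_k$ are weakly continuous functions of the law of $\rho_X$. Examples may therefore use continuous stimuli. Both quantities are averaged by the direct sum $\theta\rho_X\oplus(1-\theta)\rho'_{X'}$ of independent ensembles, so $J_k^q$ is convex.

Our aim is to compare $C_k^q$ with $C_k$, or equivalently $J_k^q$ with $J_k$.

### 2.1 Notation

Logarithms are natural, $n=k-1$, and $\|\cdot\|_p$ is the Schatten norm. $\mathrm H(\lambda)$ is the entropy of a probability vector, and $\mathrm H(a)$ is the entropy of $(a,1-a)$. A hat denotes a Laplace transform.

A *family* $\tau$ consists of matrices $\tau_x\ge0$ of arbitrary trace. We define $\mathrm{ABA}_k[\tau]$ by the same formula as for an ensemble.

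We write $\Gamma_1,\dots,\Gamma_N$ for anticommuting traceless Hermitian matrices with $\Gamma_w^2=I$. They exist for every $N$, and $(\Gamma_w-\Gamma_{w'})^2=2I$ for $w\ne w'$.

For a measure $\omega$ on $(0,\infty)$ put

$$\mathcal E(\omega)=\iint\frac{d\omega(v)\,d\omega(v')}{v+v'}=\int_0^\infty\hat\omega(s)^2ds .$$

This is a nonnegative quadratic form.

## 3 Theory

This section proves three theorems.

**Theorem 3.1** *For all $k\ge2$ and $\iota>0$, we have $C^q_k(\iota)>C_k(\iota)$.*

**Theorem 3.2** *Let $0\le\delta\le15/17$ and $\iota=\log2-\mathrm H\big(\frac{1+\delta}2\big)$, so that $0\le\iota\le0.469\ldots$. Then*

$$C_2^q(\iota)=\frac12+\frac{\delta}{2\sqrt2}.$$

At the right endpoint this equals $0.812$ to three decimals, against the classical $0.766$. Near chance level it gives $J_2^q(a)/J_2(a)\to2/3$.

**Theorem 3.3** *Define*

$$\kappa=\inf_\omega\ \tfrac12\,\mathcal E(\omega)\exp\int\log v\,d\omega(v),\qquad\Delta=-1-\log\kappa,$$

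*where $\omega$ ranges over probability measures with compact support in $(0,\infty)$. Then $0.238<\kappa<0.244$, and hence $0.41<\Delta<0.44$. Fix $a_0>0$. If $k\ge2$ and $a\in[a_0,1)$ vary so that $k/(1-a)\to\infty$, then*

$$J_k^q(a)=J_k(a)-a\Delta+o(1).$$

To see what this says, note that as $c\to\infty$, uniformly in $k$,

$$Z_k(c)-1=\sum_{j\ge1}\frac{c^j}{j!\,(nj+1)}=(1+o(1))\frac{e^c}{nc}.\tag{2}$$

For fixed $k$ and $\iota\to\infty$, equations (1) and (2) and the theorem give

$$1-C_k(\iota)\sim e^{-1}(k-1)e^{-\iota},\qquad 1-C^q_k(\iota)\sim\kappa\,(k-1)e^{-\iota}.$$

For fixed $a\in(0,1)$ and $k\to\infty$ they give

$$J^q_k(a)=a\log k+a\log\log k-\mathrm H(a)-a\Delta+o(1).$$

We do not determine $C_k^q(\iota)$ at finite positive $\iota$ outside the range of Theorem 3.2. The endpoint $15/17$ was chosen to allow verification by hand and is not claimed to be maximal.

We first reduce the matrix problem to inequalities for measures on the line, and then solve the resulting scalar problems.

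### 3.1 Reduction

We use the following theorem of [Stahl 2013]. If $H$ is Hermitian and $0\le A\le I$, there is a positive measure $\nu$ on $[0,1]$ with $\operatorname{tr}e^{H+cA}=\int e^{ct}d\nu(t)$ for $c\le0$. By analyticity, the identity then holds for all $c$.

**Lemma 3.4** *Let $\rho$ be an ensemble, restricted to the support of $\sigma=\mathbf E\rho_X$. There are matrices $0\le A_x\le I$ with $\mathbf EA_X=I/k$ and $\mathbf E\operatorname{tr}A_X\tau_X\le\mathrm{ABA}_k[\tau]$ for every family $\tau$. There is also a probability measure $\nu$ on $[0,1]$, with mean $1/k$, such that for all $c$,*

$$\int e^{ct}d\nu(t)=\mathbf E\operatorname{tr}e^{\log\sigma+cA_X}\ge\exp\big(c\,\mathrm{ABA}_k[\rho]-\chi[\rho]\big).$$

**Proof.** Let $M_i(x_1,\dots,x_k)$ be optimal for $\rho$, and set $A_x=\frac1k\sum_i\mathbf E[M_i\mid X_i=x]$. The claims about $A$ follow, and $\mathbf E\operatorname{tr}A_X\rho_X=\mathrm{ABA}_k[\rho]$. Stahl's theorem gives $\nu$, whose mass and mean are read off at $c=0$. The inequality follows from the Gibbs variational principle, $\operatorname{tr}\rho(H-\log\rho)\le\log\operatorname{tr}e^H$, and Jensen's inequality. □

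Now let $\tau$ be a family and $\sigma$ a positive definite state. Let $u$ run over an orthonormal eigenbasis of $\tau_x$, with eigenvalues $\lambda_u$. Let $y$ run over one of $\sigma$, with eigenvalues $\sigma_y$. Following Nussbaum and Szkoła, let $\mu$ be the law of

$$l=\lambda_u/\sigma_y\quad\text{under the probabilities}\quad p(x)\,\sigma_y\,|\langle u,y\rangle|^2,$$

and put $dP=l\,d\mu$. Then $P$ has mass $m=\mathbf E\operatorname{tr}\tau_X$, and

$$\int\log l\,dP=\mathbf E\operatorname{tr}\tau_X(\log\tau_X-\log\sigma),\qquad\int l^{it}dP=\mathbf E\operatorname{tr}\tau_X^{1+it}\sigma^{-it}.\tag{3}$$

The next lemma is the source of the sharp constant $\kappa$.

**Lemma 3.5** *For every family $\tau$, every state $\sigma>0$ and every real $\gamma\in L^2(0,\infty)$,*

$$m-\mathrm{ABA}_k[\tau]\ge\int\Big(\hat\gamma-\frac{\hat\gamma^2}2\Big)dP-\frac{\|\gamma\|^2}{2n}.$$

**Proof.** To each eigenvector $u$ with $\lambda_u>0$ attach the unit vector

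$$\phi_u(s)=\sqrt{2\lambda_u}\,e^{-\lambda_us}u\ \in L^2\big((0,\infty);\mathbb C^d\big),$$

where $d$ is the dimension of the response. Work in the finite-dimensional span of these vectors, over all $x$. On it define $Tf=f(0)$ and $Df=-f'$. Integration by parts gives $D+D^*=T^*T$, and $D\phi_u=\lambda_u\phi_u$. Therefore any $\Sigma=\sum w_u\phi_u\phi_u^*$ with weights $w_u\ge0$ satisfies

$$\operatorname{tr}T\frac{\Sigma}{I+\Sigma}T^*=2\operatorname{Re}\operatorname{tr}D\Sigma(I+\Sigma)^{-1}=2\sum w_u\lambda_u\langle\phi_u,(I+\Sigma)^{-1}\phi_u\rangle.\tag{4}$$

Let $\Pi_x$ be the sum of $\phi_u\phi_u^*$ over the eigenvectors of $\tau_x$. It is a projection, and $T\Pi_xT^*=2\tau_x$. Take $\Sigma=\sum_{i=1}^k\Pi_{X_i}$. Operator monotonicity gives $\Sigma/(I+\Sigma)\ge\Pi_{X_i}/2$. So the matrix under the first trace in (4) dominates every $\tau_{X_i}$, and its trace bounds $\sum_i\operatorname{tr}M_i\tau_{X_i}$.

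Put $\Sigma'=\Sigma-\Pi_{X_1}$, and let $q_u=\langle\phi_u,(I+\Sigma')^{-1}\phi_u\rangle$ for eigenvectors $u$ of $\tau_{X_1}$. Since $\Sigma\ge\Sigma'+\phi_u\phi_u^*$, symmetry and the Sherman–Morrison formula give

$$\mathrm{ABA}_k[\tau]\le\mathbf E\sum_u\lambda_u\frac{2q_u}{1+q_u}\le\frac m2+\frac12\mathbf E\sum_u\lambda_uq_u.\tag{5}$$

Let $N=\mathbf E\Sigma'=n\mathbf E\Pi_X$. Independence gives $\mathbf E\Sigma'^2\le N^2+N$. For fixed vectors $\phi$ and $v$, completing the square gives

$$\mathbf E\langle\phi,(I+\Sigma')^{-1}\phi\rangle\le\mathbf E\big[\|\phi-\Sigma'v\|^2+\langle v,\Sigma'v\rangle\big]\le\|\phi-Nv\|^2+2\langle v,Nv\rangle.$$

At $v=(2I+N)^{-1}\phi$ the right side is $\langle\phi,(I+N/2)^{-1}\phi\rangle$. As $\Sigma'$ is independent of $X_1$, applying (4) to $N/2$ yields

$$n\,\mathbf E\sum_u\lambda_uq_u\le\sum_y\Big\langle T^*y,\frac{N/2}{I+N/2}T^*y\Big\rangle.$$

Extend $N$ by zero to all of $L^2$. For any $g$, the term indexed by $y$ is at most $\|g\|^2+\frac12\langle T^*y-g,N(T^*y-g)\rangle$. Choose $g(s)=\sigma_y\gamma(\sigma_ys)y$. Then

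$$\|g\|^2=\sigma_y\|\gamma\|^2,\qquad\langle\phi_u,T^*y-g\rangle=\sqrt{2\lambda_u}\,\langle u,y\rangle\big(1-\hat\gamma(\lambda_u/\sigma_y)\big).$$

Summing over $y$ gives $\mathbf E\sum_u\lambda_uq_u\le\|\gamma\|^2/n+\int(1-\hat\gamma)^2dP$. Substitute this in (5). □

### 3.2 Optimization

Five more lemmas are needed. The first two serve Theorem 3.2, and the others serve Theorem 3.3.

**Lemma 3.6** *Let $f$ be smooth on an open interval, with $f=f'=0$ at two points $z_1<z_2$. Suppose that $wf''$ strictly decreases and then strictly increases, for some positive function $w$. Then $f\ge0$, and $wf''$ is positive and decreasing to the left of $z_1$.*

**Lemma 3.7** *Let $k=2$, and let $\xi=\sqrt2(2t-1)$ with $t\sim\nu$ as in Lemma 3.4. Then $\mathbf Ee^{r\xi}\le\cosh r$ for $0\le r\le\log4$.*

**Lemma 3.8** *For a finite positive probability vector $\lambda$, let $b(\lambda)=\frac12\sum_{i,j}\frac{\lambda_i\lambda_j}{\lambda_i+\lambda_j}$. Then $\kappa=\inf_\lambda b(\lambda)e^{-\mathrm H(\lambda)}$, and $0.238<\kappa<0.244$.*

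**Lemma 3.9** *As $c\to\infty$, uniformly in $k$,*

$$e^{F_k(c)}-1\ge(e^\Delta-o(1))\frac{e^c}{nc}.$$

**Lemma 3.10** *As $c\to\infty$ with $c\ge\log k-O(1)$,*

$$e^{F_k(c)}-1\le(e^\Delta+o(1))\frac{e^c}{nc}.$$

**Proof of Lemma 3.6.** By Rolle's theorem, $f''$ has two zeros in $(z_1,z_2)$, so its signs are $+,-,+$. On each outer piece, $f$ is convex with a double zero, and hence nonnegative. On the middle piece it is concave with nonnegative end values. □

**Proof of Lemma 3.7.** Put $S_{x,x'}=M_1(x,x')-M_1(x',x)$. This is a Hermitian contraction, antisymmetric in $x,x'$. With $X'$ an independent copy of $X$, set

$$\Xi_x=\sqrt2(2A_x-I)=\sqrt2\,\mathbf ES_{x,X'}.$$

Then $\mathbf E\Xi_X=0$, and

$$0\le\mathbf E\Big(S_{X,X'}-\frac{\Xi_X-\Xi_{X'}}{\sqrt2}\Big)^2=\mathbf ES_{X,X'}^2-\mathbf E\Xi_X^2,$$

so $\mathbf E\Xi_X^2\le I$. Differentiating $\mathbf Ee^{r\xi}=\mathbf E\operatorname{tr}e^{\log\sigma+r\Xi_X}$ at zero gives

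$$\mathbf E\xi=0,\qquad\mathbf E\xi^2=\int_0^1\mathbf E\operatorname{tr}\sigma^s\Xi_X\sigma^{1-s}\Xi_X\,ds\le\mathbf E\operatorname{tr}\sigma\Xi_X^2\le1.\tag{6}$$

We treat the endpoint $\beta=\log4$ first. Write $\delta=\tanh\beta=15/17$ and $K=4\beta/\delta$.

*Constraints on $\mu$.* Take $\tau_x=e^{\log\sigma+\beta\Xi_x}$. We must show that its mass $m=\int l\,d\mu$ is at most $\cosh\beta$. Since $\beta\langle u,\Xi_xy\rangle=\langle u,y\rangle\log l$, we have

$$\int\log l\,d\mu=0,\qquad\int\log^2l\,d\mu=\beta^2\,\mathbf E\operatorname{tr}\sigma\Xi_X^2\le\beta^2.\tag{7}$$

Also $\int l\log l\,d\mu=\frac\beta{\sqrt2}\mathbf E\operatorname{tr}S_{X,X'}(\tau_X-\tau_{X'})$. Expand this trace in eigenvectors $u$ of $\tau_X$ and $u'$ of $\tau_{X'}$, with eigenvalues $\lambda$ and $\lambda'$. Each term obeys

$$\frac{|\lambda-\lambda'|}{\sqrt2}|\langle u',Su\rangle||\langle u,u'\rangle|\le\frac\delta4(\lambda+\lambda')|\langle u',Su\rangle|^2+\frac1{2\delta}\frac{(\lambda-\lambda')^2}{\lambda+\lambda'}|\langle u,u'\rangle|^2.$$

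Summing, and using $S^2\le I$, we get

$$\int l\log l\,d\mu\le\beta\Big(\frac\delta2+\frac1\delta\Big)m-\frac K2\,\mathbf E\sum_{u,u'}\frac{\lambda\lambda'}{\lambda+\lambda'}|\langle u,u'\rangle|^2.$$

The last expectation equals $\int_0^\infty\|\mathbf E\tau_Xe^{-s\tau_X}\|_2^2\,ds$. Keep only the diagonal entries in the basis $y$, and rescale $s$ by $\sigma_y$. This leaves $\sum_y\sigma_y\mathcal E(l\,d\mu_y)$, where $\mu_y$ is the law of $l$ given $y$. By convexity, this is at least $\mathcal E(P)$.

Let $\mu_*$ be uniform on $\{1/4,4\}$, and put $\psi(l)=\int\frac{lb}{l+b}d\mu_*(b)$. Nonnegativity of $\mathcal E$ gives $\mathcal E(P)\ge2\int\psi\,d\mu-\int\psi\,d\mu_*$. Since $\int\psi\,d\mu_*=(\frac12-\frac{\delta^2}4)\cosh\beta$, the preceding inequality becomes

$$\int\Phi\,d\mu\le\frac K2\int\psi\,d\mu_*=\int\Phi\,d\mu_*,\qquad\Phi(l)=l\log l+K\psi(l)-\beta\Big(\frac\delta2+\frac1\delta\Big)l.\tag{8}$$

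*Lagrange multipliers.* Define

$$\alpha=\frac{\beta\delta/2}{\beta/\delta-1}=1.07085\ldots,\qquad R=(\alpha-1)\frac{\sinh\beta}\beta=0.09583\ldots,$$

$$f(l)=\Phi(l)+R\Big(\frac12\log^2l+\frac\beta\delta\log l\Big)-\alpha l.$$

At both $1/4$ and $4$, the first two terms of $f$ have derivatives $1$ and $\alpha-1$. Their chord slopes between these points are $\beta/\delta-\beta\delta/2$ and $(\alpha-1)\beta/\delta$, which sum to $\alpha$. Thus $f-f(4)$ has double zeros at $1/4$ and $4$.

The derivative $(l^2f'')'$ has the sign of the polynomial

$$W(l)=(l-R)\big(l^2+\tfrac{17}4l+1\big)^4-Kl^2\Big[16(8-l)\big(l+\tfrac14\big)^4+\tfrac1{16}\big(\tfrac12-l\big)(l+4)^4\Big].$$

Here $K=6.28453\ldots$. With coefficients rounded to two decimals, $W$ is

$$l^9+16.90l^8+211.69l^7-350.49l^6-217.46l^5+91.78l^4+78.45l^3-47.19l^2-0.63l-0.10 .$$

On $(0,1]$ the first four terms have negative sum. So do the next four, because $92(l^2-l^3)<14$ and $79l-125l^3<25$. Hence $W<0$ there. On $[1,\infty)$,

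$$(W/l^6)'>247+217l^{-2}-184l^{-3}-236l^{-4}>0 .$$

So $W$ changes sign exactly once, and Lemma 3.6 gives $f\ge f(4)$. Together with (7) and (8),

$$0\le\int f\,d(\mu-\mu_*)\le-\alpha(m-\cosh\beta).$$

This proves the lemma for $r=\beta$.

*Smaller $r$.* Let $0<r<\beta$. Choose coefficients so that

$$g(z)=q_0+q_1z+q_2z^2+q_3e^{\beta z}-e^{rz}$$

has double zeros at $\pm1$. This is possible because a nonzero combination of $1,z,z^2,e^{\beta z}$ has at most three zeros, counted with multiplicity.

By Rolle's theorem $g'''$ has a zero. So $q_3>0$, and $g'''$ changes sign once, from negative to positive. Lemma 3.6 gives $g\ge0$ and $2q_2=g''(-\infty)>0$. By (6) and the endpoint case,

$$\mathbf Ee^{r\xi}\le q_0+q_2+q_3\cosh\beta=\cosh r.\qquad\square$$

**Proof of Lemma 3.8.** The functional defining $\kappa$ takes the value $b(\lambda)e^{-\mathrm H(\lambda)}$ at the measure placing mass $\lambda_i$ at $\lambda_i$ for each $i$. It is invariant under dilation, and weakly continuous on each compact interval. A measure with masses $p_j$ at finitely many points $v_j$ is a limit of dilates of such measures: give $\lambda$ exactly $\lceil Np_j/v_j\rceil$ entries proportional to $v_j$, and let $N\to\infty$. This proves the formula.

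The vector $\lambda=(0.96,0.04)$ gives $\kappa\le0.2884\,e^{-0.1679}<0.244$.

For the lower bound, dilate so that $\int\log v\,d\omega=-\log2$. Let $\omega_*$ be Lebesgue measure on $(0,1)$ plus a unit mass at $1$. Then $\mathcal E(\omega_*)=4\log2+\frac12$, and

$$h(v)=\int\frac{d\omega_*(v')}{v+v'}=\log\Big(1+\frac1v\Big)+\frac1{1+v}.$$

This is convex in $\log v$, since $vh'(v)=(v/(1+v))^2-1$ is increasing. The Cauchy–Schwarz and Jensen inequalities give $\mathcal E(\omega)\mathcal E(\omega_*)\ge h(1/2)^2$. Hence

$$\kappa\ge\frac{(\log3+2/3)^2}{16\log2+2}>0.238.\qquad\square$$

**Proof of Lemma 3.9.** Fix $\lambda$ of length $r$; implied constants may depend on $\lambda$. Let $d=\lceil nb(\lambda)c\rceil$, so that $k/d\to0$. Let the stimulus be a uniformly random orthonormal $r$-tuple $(\psi_j)$ in $\mathbb C^d$. Put $\rho=\sum_j\lambda_j\psi_j\psi_j^*$, and let $V$ be the projection onto its support.

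Index the $kr$ vectors of $k$ independent stimuli by $\alpha,\beta$, and write their Gram matrix as $I+O$. Then $\operatorname{tr}O^4$ is the sum of $\operatorname{tr}V_{i_1}V_{i_2}V_{i_3}V_{i_4}$ over quadruples whose cyclically adjacent indices differ. We have $\mathbf EV=(r/d)I$ and $\mathbf E\operatorname{tr}(V_1V_2)^2\le\mathbf E(\operatorname{tr}V_1V_2)^2\le2r^4/d^2$. Therefore

$$\mathbf E\|O\|_4^4\lesssim k^4/d^3+k^3/d^2+k^2/d^2\lesssim k^3/d^2.$$

We rotate the usual square-root measurement, using the anti-Hermitian matrix

$$Y_{\alpha\beta}=\frac{\lambda_\alpha-\lambda_\beta}{2(\lambda_\alpha+\lambda_\beta)}O_{\alpha\beta}.$$

It is a combination of $r^2$ blocks of $O$, so $\|Y\|_4\lesssim\|O\|_4$. The matrix $U=e^Y(I+O)^{1/2}$ satisfies $U^*U=I+O$. So there are orthonormal vectors $e_\alpha$ with $\langle e_\alpha,\psi_\beta\rangle=U_{\alpha\beta}$. Measuring in these vectors has mean error

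$$\epsilon\le\frac1k\,\mathbf E\sum_{\alpha\ne\beta}\lambda_\beta|U_{\alpha\beta}|^2.$$

Write

$$U-I-Y-\tfrac12O=(e^Y-I-Y)+\big((I+O)^{1/2}-I-\tfrac12O\big)+(e^Y-I)\big((I+O)^{1/2}-I\big).$$

By the spectral theorem and Hölder's inequality, its $2$-norm is at most $\frac12(\|Y\|_4+\|O\|_4)^2$. Its mean squared norm is thus $o(k^2/d)$.

The entries of $Y+O/2$ are $\lambda_\alpha O_{\alpha\beta}/(\lambda_\alpha+\lambda_\beta)$. Also $\mathbf E|O_{\alpha\beta}|^2=1/d$ between different stimuli, while $O_{\alpha\beta}=0$ within one. It follows that

$$\epsilon\le(1+o(1))\frac nd\sum_{i,j}\frac{\lambda_j\lambda_i^2}{(\lambda_i+\lambda_j)^2}=(1+o(1))\frac{nb(\lambda)}d\le\frac{1+o(1)}c .$$

Now replace $\rho$ by $\theta\rho+(1-\theta)(I-V)/(d-r)$. The accuracy is at least $\theta(1-\epsilon)$, and the Holevo information is

$$\log d-\mathrm H(\theta)-\theta\mathrm H(\lambda)-(1-\theta)\log(d-r).$$

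Maximizing over $\theta\in[0,1]$ gives

$$e^{F_k(c)}\ge1-\frac rd+\frac{e^{c(1-\epsilon)+\mathrm H(\lambda)}}d\ge1+(1-o(1))\frac{e^{\mathrm H(\lambda)-1}}{b(\lambda)}\cdot\frac{e^c}{nc}.$$

Since $\lambda$ was arbitrary, Lemma 3.8 completes the proof. □

**Proof of Lemma 3.10.** Take $\sigma,A,\nu$ from Lemma 3.4. All estimates are uniform in $k$ and in the ensemble. We first prove that

$$\int e^{ct}d\nu\le(e^\Delta+o(1))\frac{e^c}{nc}\qquad\text{when }c\ge\log k+\sqrt c.\tag{9}$$

Let $\tau_x=e^{\log\sigma+cA_x}/\int e^{ct}d\nu$. This family has mass one. Let $P$ be its measure, and put $\epsilon=1-\mathbf E\operatorname{tr}A_X\tau_X$. By (3), with $v=l/(nc)$, the claim (9) says that

$$\mathcal L:=c\epsilon+\int\log v\,dP\ge-\Delta-o(1).$$

We may assume $\mathcal L\le0$. The test $A_X$ accepts with probability $1-\epsilon$ under $\tau_X$, and $1/k$ under $\sigma$. Monotonicity of relative entropy therefore gives $\int\log l\,dP\ge(1-\epsilon)\log k-\log2$. Hence

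$$\epsilon\le\log(2c)/\sqrt c.\tag{10}$$

*Step 1: removing small likelihood ratios.* Put $s_0=n/c^4$ and

$$G_x=(s_0\sigma)^{1/2}\int_{\mathbb R}\frac{(s_0\sigma)^{-it}\tau_x^{it}}{2\cosh\pi t}\,dt,\qquad B_x=\tau_x^{1/2}-G_x,\qquad\tau_x'=B_xB_x^*.$$

The integral has operator norm at most $1/2$, so $G_xG_x^*\le s_0\sigma/4$. The Fourier transform of $1/\cosh$ gives

$$\langle y,G_xu\rangle=\sqrt{\lambda_u}\,\frac{s_0}{s_0+l}\,\langle y,u\rangle.$$

So $\tau'$ has mass $m=\int(l/(s_0+l))^2dP$, and $\mathbf E\|G_X\|_2^2\le1-m$. The triangle inequality applied to $A^{1/2}(B+G)$ gives

$$\sqrt{1-\epsilon}\le\sqrt{\mathrm{ABA}_k[\tau']}+\sqrt{s_0/(4k)}.$$

Writing $\epsilon'=m-\mathrm{ABA}_k[\tau']\ge0$, we obtain

$$\epsilon\ge1-m+\epsilon'-c^{-2}.\tag{11}$$

Let $w=6\log c$ and $\varphi(v)=w-(2w-|\log v+w|)_+$. Then $\varphi=\min(\log v,w)$ for $v\ge c^{-6}$, and $|\varphi|\le w$ everywhere. For large $c$,

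$$c\Big[1-\Big(\frac l{s_0+l}\Big)^2\Big]+\log v\ge\varphi(v)-\frac1{cl}.$$

This is clear for $v\ge c^{-6}$. Otherwise $l/s_0<1/c$, and the left side is at least $\sqrt c-1-\log c+\log l\ge w+\log(cl)$. Since $\int l^{-1}dP\le1$, integration and (11) give

$$\mathcal L\ge c\epsilon'+\int\varphi\,dP-o(1).$$

*Step 2: replacing $P$ by the measure $P'$ of $\tau'$.* The Powers–Størmer inequality, followed by (10) and (11), gives

$$\eta^2:=\mathbf E\|\tau_X^{1/2}-\tau_X'^{1/2}\|_2^2\le\mathbf E\|\tau_X-\tau_X'\|_1\le2\sqrt{1-m}=O(c^{-1/5}).$$

A Lipschitz function of a Hermitian matrix is Lipschitz in $\|\cdot\|_2$ with the same constant. Apply this to $z^{1+it}$ at $\tau^{1/2}$ and $\tau'^{1/2}$, square the resulting matrices, and use (3):

$$\Big|\int l^{it}d(P-P')\Big|\le2\min\{1,(1+|t|)\eta\}\le2\sqrt{(1+|t|)\eta}.$$

The function $(2w-|z|)_+$ is the Fourier transform of $(1-\cos2wt)/(\pi t^2)$. This density has mass $2w$ and is at most $t^{-2}$. Consequently

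$$\Big|\int\varphi\,d(P-P')\Big|\le w(1-m)+O(w\sqrt\eta)=o(1).$$

*Step 3: choosing the test function.* Let $\theta=c^{-1/4}$, and let $\bar v$ be the point of $[\theta,1/\theta]$ nearest to $v$. Let $\omega_0$ be the image of $P'$ under $l\mapsto\bar v$, and let $\omega_1$ be Lebesgue measure on $[c^{-7},\theta]$. Put

$$\omega=\omega_0+\omega_1,\qquad h_j(v)=\int\frac{d\omega_j(v')}{v+v'},\qquad h=h_0+h_1.$$

Apply Lemma 3.5 to $\tau'$ with $\gamma(s)=n\hat\omega(ncs)$. Then $\hat\gamma(l)=h(v)/c$ and $\|\gamma\|^2=n\mathcal E(\omega)/c$. Since $h\le c^{1/4}+7\log c=o(\sqrt c)$, the lemma gives

$$c\epsilon'\ge\int h\,dP'-\tfrac12\mathcal E(\omega)-o(1).$$

We use three estimates.

- $h_0(v)\ge h_0(\bar v)-\theta$, because $h_0$ decreases and $h_0(1/\theta)\le\theta$.
- $h_1(v)+\varphi(v)\ge\log\bar v-1/c$. For $v\ge c^{-6}$ this follows from $h_1(v)=\log\frac{v+\theta}{v+c^{-7}}$. For smaller $v$, both terms are at least their values at $c^{-6}$.
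- $\mathcal E(\omega)\le(1+\sqrt\theta)\mathcal E(\omega_0)+o(1)$, by Cauchy–Schwarz and $\mathcal E(\omega_1)\le2\theta$.

Let $\ell=\frac1m\int\log v\,d\omega_0$. The definition of $\kappa$ gives $\frac12\mathcal E(\omega_0)\ge m^2\kappa e^{-\ell}$. Combining the three steps,

$$\mathcal L\ge(1-\sqrt\theta)m^2\kappa e^{-\ell}+m\ell-o(1)\ge m\big[1+\log\big((1-\sqrt\theta)m\kappa\big)\big]-o(1).$$

Since $m\to1$, the right side is $-\Delta-o(1)$. This proves (9).

*Step 4: the full range of $c$.* Suppose only that $c\ge\log k-O(1)$. Then (9) applies at $c'=c+2\sqrt c$. Split the integral at $t_0=1-2\log c/c$. Below $t_0$, use $e^{ct}-1\le te^{ct_0}/t_0$ and the fact that $\nu$ has mean $1/k$. As $\nu$ is positive,

$$\int(e^{ct}-1)\,d\nu\le\frac{e^c}{t_0kc^2}+e^{-(c'-c)t_0}\int e^{c't}d\nu\le(e^\Delta+o(1))\frac{e^c}{nc},$$

because $(c'-c)(1-t_0)\to0$. Lemma 3.4 now gives the result. □

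**Proof of Theorem 3.1.** Let $Q=Q_c$ have information $\iota$, and put $g=Q'(1)/Q(1)=cn>0$. In the classical extremal model, $x$ and $y$ are uniform on the circle, with likelihood ratio $Q(t)$ for $t=x-y \bmod 1$.

Add to the stimulus an independent label $w$, uniform on $\{1,\dots,100\}$. Let $\bar Q$ be the mean of $Q$ on $[1-\epsilon,1]$, and let $\theta=g\epsilon/4$. The response consists of $y$ and a quantum system. Its density, relative to $dy$ and the normalized trace, is

$$L=\begin{cases}Q(t)\,I,&t<1-\epsilon,\\ \bar Q\,(I+\theta\Gamma_w),&t\ge1-\epsilon.\end{cases}$$

Flattening $Q$ lowers the information by $Q(1)g^2\epsilon^3/24+o(\epsilon^3)$. The matrices add at most $\epsilon\bar Q\theta^2/2+o(\epsilon^3)$. Thus

$$\chi\le\iota+Q(1)g^2\Big(\frac1{32}-\frac1{24}\Big)\epsilon^3+o(\epsilon^3).$$

Choosing the candidate with largest $t$ has accuracy $C_k(\iota)-nQ(1)g\epsilon^3/12+o(\epsilon^3)$. When exactly two candidates have $t\ge1-\epsilon$, use the optimal binary measurement between them instead. This gains

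$$\frac1k\binom k2\epsilon^2(1-\epsilon)^{k-2}\,\frac{0.99\,\bar Q\theta}{\sqrt2}.$$

Therefore

$$\mathrm{ABA}_k\ge C_k(\iota)+nQ(1)g\Big(\frac{0.99}{8\sqrt2}-\frac1{12}\Big)\epsilon^3+o(\epsilon^3).$$

For small $\epsilon$ we have $\chi<\iota$ and $\mathrm{ABA}_k>C_k(\iota)$.

Finally, average $L$ over $y$ in the cells of a fine dyadic partition. This gives a finite-dimensional block-diagonal ensemble. The information does not increase, by convexity. The accuracy converges as the partition is refined, since the averages converge in $L^1$. □

**Proof of Theorem 3.2.** Let $X$ be uniform on $\{1,\dots,N\}$, and let $\rho_x$ be proportional to $I+\delta\Gamma_x$. Comparison with the maximally mixed state gives $\chi\le\iota$. Distinct states are at trace-norm distance $\sqrt2\delta$, so

$$\mathrm{ABA}_2=\frac12+\Big(1-\frac1N\Big)\frac\delta{2\sqrt2}.$$

Letting $N\to\infty$ gives the lower bound on $C_2^q$.

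For the upper bound, the case $\delta=0$ is trivial. Otherwise put $r=\operatorname{artanh}\delta\le\log4$, so that $\iota=r\delta-\log\cosh r$. If an ensemble has $\chi\le\iota$ and accuracy $a$, then Lemmas 3.4 and 3.7 give

$$\sqrt2\,r(2a-1)\le\iota+\log\cosh r=r\delta.\qquad\square$$

**Proof of Theorem 3.3.** The numerical bounds are in Lemma 3.8. Passing to subsequences, we may assume that either $k\to\infty$, or $k$ is fixed and $a\to1$. In both cases (1) gives $J_k(a)\to\infty$. Fix $\eta>0$.

Let $c$ attain the maximum in (1). Then $c\ge J_k(a)\to\infty$. Also $a_0\le a=Z_k'(c)/Z_k(c)\le e^c/k$, so $c\ge\log k-O(1)$. By Lemma 3.10 and (2), eventually $F_k(c-\Delta-\eta)\le\log Z_k(c)$. Hence

$$J^q_k(a)\ge(c-\Delta-\eta)a-\log Z_k(c)=J_k(a)-a(\Delta+\eta).$$

For the reverse inequality, note that $J_k^q$ is convex, and finite on $[1/k,1)$ by Theorem 3.1. Let $c$ now be a subgradient at $a$, so that $F_k(c)\le ca-J_k^q(a)$. Since $J_k^q(1/k)=0$, we have $c\ge J_k^q(a)\to\infty$. By Lemma 3.9 and (2), eventually $F_k(c)\ge\log Z_k(c+\Delta-\eta)$. Hence

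$$J_k^q(a)\le ca-\log Z_k(c+\Delta-\eta)\le J_k(a)-a(\Delta-\eta).$$

Since $\eta$ was arbitrary, the theorem follows. □
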